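# More Noise Can Mean Less Privacy for Quantum Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardware noise is widely regarded as a free source of differential privacy for quantum algorithms, and numerical experiments suggest that privacy improves as the noise rate grows. We ask what can be proved about this dependence for unitary circuits of one- and two-qubit gates, with depolarizing noise of rate $p$ on every qubit after every layer, no trusted ancillas, and worst-case inputs. We show that the dependence is essentially arbitrary. Every nonnegative continuous function on a compact subinterval of $(0,3/4)$ is a uniform limit of optimal privacy bounds $\varepsilon^*(p)$. For $p\le 0.03$ the same holds with a single measured qubit, for all functions below an explicit cap. The cap is within an additive constant of the bound imposed by the last noise channel alone. In particular, a circuit of polynomial size can be private with exponentially small $\varepsilon$ at one rate and fail $(1,0.7)$-differential privacy at a slightly higher one. We also locate where monotonicity ends. It holds for circuits with one non-Clifford layer and fails completely with two, and among Pauli noise semigroups it holds only for global depolarizing noise.

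## 1 Introduction

**Noise as a Source of Privacy:** Classical algorithms become differentially private by adding noise, and quantum computers are noisy anyway. Starting with Zhou and Ying [2], many works have turned this observation into privacy guarantees [3–6], and error correction has been proposed as a way to tune them [7].

**Verification at an Uncertain Noise Rate:** Guan, Fang, Huang and Ying [1] gave an exact verifier for the privacy of a noisy quantum algorithm. They showed that the optimal bound $\varepsilon^*$ is determined by a condition number $\kappa^*$. On each of their benchmarks, $\kappa^*$ fell when the noise rate rose.

The verifier takes one noise rate as input, whereas the rate of a real device drifts. It is tempting to verify the algorithm at the lowest plausible rate and conclude that it is private at all higher ones. Is this sound? More generally, what shapes can the curve $p\mapsto\varepsilon^*(p)$ have?

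A circuit with trusted ancillas could estimate $p$ and act on the estimate. In the model of [1], however, every qubit belongs to the input, and privacy must hold for all input states. Any state prepared with extra noise is already an admissible input. Moreover, unitary gates and depolarizing noise cannot reset a qubit. These facts suggest that the curve should be monotone. We show that it need not be.

**Contributions of This Paper:**

1. ***Arbitrary Privacy Curves***: Every nonnegative continuous function can be approximated by a privacy curve, on any compact range of nontrivial noise rates (Theorem 4.3). For rates up to $0.03$, one measured qubit suffices for all functions below a nearly optimal cap (Theorem 4.1). Some restriction on the rate is necessary in the latter result (Theorem 4.4).

2. ***Explicit Violations***: Privacy can pass from exponentially strong to almost absent between two nearby rates, in circuits of polynomial size and logarithmic depth (Theorem 4.2). In a 17-qubit example, doubling the noise multiplies $\varepsilon^*$ by more than 50.

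3. ***Byproducts***: We determine how many non-Clifford layers, and which Pauli noise models, guarantee monotonicity (Theorems 3.3 and 3.4).

### 1.1 Related Works and Challenges

**Privacy of Noisy Circuits:** Global depolarizing noise commutes with all gates and gives monotone formulas [2, 3, 6]. For layered local noise, [4, 5] give upper bounds on the privacy loss. Such bounds do not compare the true losses at two rates.

The closest result is [1, Example 4.3]. There, a specially chosen non-unital channel, inserted after a specially chosen non-unitary circuit, destroys privacy. To our knowledge, it was not known whether raising the rate of ordinary depolarizing noise in a unitary circuit can increase $\varepsilon^*$ at all.

**Ideas from Other Areas:** Non-monotone responses to noise are familiar when the initial state is fixed, as in dephasing-assisted transport [8]. Our basic example tunes an observable so that it misses the slowest decaying mode. This is the mechanism of the strong Mpemba effect [9]. Restoring a signal by majority gates goes back to von Neumann [10], and reversible versions appear in [11, 12]. Our majority circuit starts from a Toffoli gate implemented up to phases, in the style of [13]. Producing a prescribed function of an unknown probability is the subject of Bernoulli factories [14]. Theorem 4.4 uses the standard percolation argument for strong noise [15].

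The challenge here is the maximum over inputs. Wherever the target curve is small, *no* joint state of the qubits may bias the output, including states that corrupt the circuit's workspace. We handle this with components whose worst-case behavior can be computed exactly, with all internal noise included.

## 2 Preliminaries

### 2.1 Noisy Quantum Algorithms

A *circuit* of depth $T$ on $n$ qubits consists of layers $U_1,\dots,U_T$ and a set of measured qubits. Each layer is a product of one- and two-qubit gates on disjoint qubits. A layer may be idle, and any two qubits may interact.

The depolarizing channel is
$$\mathcal D_p(\rho)=(1-p)\rho+\tfrac p3(X\rho X+Y\rho Y+Z\rho Z).$$
Throughout, we write
$$u=1-\tfrac{4p}{3}.$$
The map $\mathcal D_p^{\otimes n}$ is self-dual and multiplies a Pauli string of weight $w$ by $u^w$.

With $\mathcal U_t(\rho)=U_t\rho U_t^\dagger$, the noisy circuit is
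$$\mathcal E_p=\mathcal D_p^{\otimes n}\circ\mathcal U_T\circ\cdots\circ\mathcal D_p^{\otimes n}\circ\mathcal U_1 .$$
The algorithm $\mathcal A_p$ applies $\mathcal E_p$ to an arbitrary $n$-qubit state and reads the measured qubits in the computational basis. We denote the measurement operators by $M_k$.

### 2.2 Differential Privacy

Fix $0<\eta\le1$. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private within $\eta$* if
$$\Pr[\mathcal A(\rho)\in S]\le e^\varepsilon\Pr[\mathcal A(\sigma)\in S]+\delta$$
for all sets $S$ of outcomes and all states $\rho,\sigma$ at trace distance at most $\eta$.

**Theorem 2.1 ([1, Theorem 4.1]).** *Put $M_S=\sum_{k\in S}\mathcal E_p^\dagger(M_k)$. Then $\mathcal A_p$ is $(\varepsilon,\delta)$-differentially private within $\eta$ if and only if, for all $S$,*
$$\delta\ge\eta\lambda_{\max}(M_S)-(e^\varepsilon+\eta-1)\lambda_{\min}(M_S).$$
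*For $\delta=0$ the least valid $\varepsilon$ is $\varepsilon^*=\ln[(\kappa^*-1)\eta+1]$, where $\kappa^*=\max_{S\neq\emptyset}\lambda_{\max}(M_S)/\lambda_{\min}(M_S)$.*

The condition number of a sum of positive matrices is at most the largest condition number of a summand. Hence $\kappa^*$ is attained at a single outcome. It follows that $\ln\kappa^*$ is additive when circuits of equal depth run side by side. Also, $\varepsilon^*$ is an increasing 1-Lipschitz function of $\ln\kappa^*$, and $\varepsilon^*\le\ln\kappa^*$.

## 3 Formalizing Privacy Curves

This section introduces our object of study and a first violation of monotonicity. The proofs of all theorems are in the appendix.

**Definition 3.1 (Privacy Curve and Bias).** The *privacy curve* of a circuit is the function $p\mapsto\varepsilon^*(p)$. If only one qubit $o$ is measured, put $W=\mathcal E_p^\dagger(Z_o)$ and call the operator norm $\beta(p)=\|W\|$ the *bias*. Such a circuit is a *block* if both $\beta(p)$ and $-\beta(p)$ are eigenvalues of $W$ for every $p$.

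The two outcomes of a block correspond to $(I\pm W)/2$. By Theorem 2.1, its condition number and its least valid $\delta$ are
$$\kappa^*=\frac{1+\beta}{1-\beta},\qquad \delta^*(\varepsilon)=\max\Big\{0,\ \eta\beta-\frac{(e^\varepsilon-1)(1-\beta)}2\Big\}.\tag{1}$$

**Example 3.2 (The Notch).** Fix $p_0\in(0,3/4)$ and put $v=1-4p_0/3$. The strings $P=Z_1$ and $Q=X_1X_2$ anticommute. So the two-qubit gate $R(\theta)=e^{\theta PQ/2}$ satisfies
$$R^\dagger PR=\cos\theta\,P+\sin\theta\,Q,\qquad R^\dagger QR=\cos\theta\,Q-\sin\theta\,P.$$
Let the last two layers be $R(\operatorname{arccot}v)$ and then $R(\pi/4)$, and measure qubit 1. Propagating $Z_1$ backwards through these two noisy layers gives
$$\frac{u^2}{\sqrt{2(1+v^2)}}\big[(v-u)P+(1+uv)Q\big].$$

Before them, place $s$ layers that apply no gate to qubit 1. Each is either idle or a *doubling layer*. Read backwards, a doubling layer applies a CNOT from every qubit other than qubit 1 that carries an $X$ to a new qubit.

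These layers multiply $P$ by $u^s$. They turn $Q$ into a string that still anticommutes with $P$, multiplied by $u^{s+w}$ for an integer $w$. If all are idle, then $w=s$ and there are two qubits. If all are doubling layers, then $w=2^s-1$ and there are $2^s+1$ qubits.

A real combination $xP+yQ$ of anticommuting strings has eigenvalues $\pm\sqrt{x^2+y^2}$. The circuit is therefore a block with
$$\beta(p)=\frac{u^{s+2}}{\sqrt{2(1+v^2)}}\sqrt{(v-u)^2+(1+uv)^2u^{2w}}.\tag{2}$$
The slowly decaying term vanishes at $p=p_0$ and nowhere else. With $s$ doubling layers,
$$\beta(p_0)\le v^{2^s},\qquad \beta(p)\ge\tfrac12u^{s+2}|u-v|.\tag{3}$$

The notch has two non-Clifford gates, and this is the minimum.

**Theorem 3.3 (Non-Clifford Layers).** *Let $0<p_0<p_1<3/4$.*

1. *Suppose that at most one layer of the circuit is non-Clifford. If $\mathcal A_{p_0}$ is $(\varepsilon,\delta)$-differentially private within $\eta$, then so is $\mathcal A_{p_1}$.*
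2. *For all $\zeta>0$, $\varepsilon\ge0$ and $\delta<\eta$, there is a circuit with two non-Clifford layers such that $\varepsilon^*(p_0)\le\zeta$, while $\mathcal A_{p_1}$ is not $(\varepsilon,\delta)$-differentially private within $\eta$.*

Every algorithm is $(0,\eta)$-differentially private within $\eta$, so the failure in part 2 is the strongest possible.

**Choice of Noise:** The same example settles which Pauli noise models are always monotone.

**Theorem 3.4 (Noise Models).** *Let $(\mathcal N_t)_{t\ge0}$ be channels on $n$ qubits with $\mathcal N_t(P)=e^{-r_Pt}P$ for every Pauli string $P$. Consider algorithms with arbitrary unitary layers, each followed by $\mathcal N_t$, and an arbitrary final measurement. Then $\varepsilon^*$ is nonincreasing in $t$ for all of them if and only if the rates $r_P$ with $P\ne I$ are all equal.*

Equal rates mean global depolarizing noise. Bit flip noise, the other model tested in [1], already violates monotonicity on one qubit.

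## 4 Realizing Privacy Curves

Our main problem is the following.

**Problem 1 (Privacy Curve Problem).** *Which continuous functions on an interval of noise rates are uniform limits of privacy curves?*

We first treat circuits with one measured qubit, such as binary classifiers. The last noise channel gives $\|W\|\le u$, so every such circuit of positive depth satisfies
$$\kappa^*(p)\le\frac{1+u}{1-u}=\frac{3-2p}{2p}.\tag{4}$$
At low noise this is nearly the only constraint. For $0<p\le0.03$, define
$$\bar\beta(p)=\sqrt{1+2u^{-2}-2u^{-10}},\qquad \bar\kappa(p)=\frac{1+\bar\beta(p)}{1-\bar\beta(p)}.$$
The function $\bar\beta$ is decreasing and takes values in $[0.4,1)$.

**Theorem 4.1 (One Measured Qubit).** *Let $0<a<b\le0.03$, and let $f$ be continuous on $[a,b]$ with*
$$0\le f(p)\le\ln[(\bar\kappa(p)-1)\eta+1].$$
*For every $\zeta>0$ there is a circuit with one measured qubit such that $|\varepsilon^*(p)-f(p)|\le\zeta$ for all $p\in[a,b]$.*

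Since $\bar\beta=1-8(1-u)+O(p^2)$, the ratio of the ceiling (4) to $\bar\kappa$ is bounded on $(0,0.03]$ and tends to 8 as $p\to0$. The cap on $f$ is therefore optimal up to an additive constant.

If only two rates matter, small circuits suffice.

**Theorem 4.2 (Small Circuits).** *Let $p_0,p_1\in(0,0.01]$ be distinct and let $0<\zeta<1$. There is a block with*
$$\varepsilon^*(p_0)\le\zeta\qquad\text{and}\qquad\beta(p_1)\ge0.86.$$
*It has $n=\operatorname{poly}(1/p_0,\,1/|p_1-p_0|,\,\log(2/\zeta))$ qubits and depth $O(\log n)$.*

For $\eta=1$, Eq. (1) shows that this block is not even $(1,0.7)$-differentially private at $p_1$.

With several measured qubits, both the cap and the restriction to low noise disappear.

**Theorem 4.3 (All Noise Rates).** *Let $0<a<b<3/4$, and let $f:[a,b]\to[0,\infty)$ be continuous. For every $\zeta>0$ there is a circuit such that $|\varepsilon^*(p)-f(p)|\le\zeta$ for all $p\in[a,b]$.*

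This solves Problem 1 for general circuits. At high rates the number of measured qubits must be allowed to grow, as the next result shows.

**Theorem 4.4 (Strong Noise).** *Suppose that $m$ qubits are measured and $3/8<p<p'\le3/4$. On every input, the output distributions of $\mathcal A_p$ and $\mathcal A_{p'}$ are within total variation distance*
$$\frac{4m(p'-p)}{8p-3}.$$

Thus, on a compact interval above $3/8$, the biases of all circuits with one measured qubit share a Lipschitz constant. No analogue of Theorem 4.1 with a positive cap holds there.

***Remark.*** These results contradict no theorem or table of [1]. They limit what can be inferred from running the verifier. By Theorem 4.1, excellent privacy at finitely many low rates is compatible with almost the worst possible privacy at any other low rate.

## 5 Evaluation

The values in this section come from the closed formulas above. No simulation is involved.

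**A Small Violation:** Take the notch with $p_0=0.01$, in which 44 idle layers precede four doubling layers. It has 17 qubits and depth 50, with $s=48$ and $w=15+16\cdot44=719$. For $\eta=1$, Eqs. (1) and (2) give:

| $p$ | 0.005 | 0.01 | 0.015 | 0.02 | 0.05 |
|---|---|---|---|---|---|
| $\varepsilon^*(p)$ | $1.3\cdot10^{-2}$ | $6.5\cdot10^{-5}$ | $2.4\cdot10^{-3}$ | $3.5\cdot10^{-3}$ | $1.7\cdot10^{-3}$ |

Parallel copies multiply every entry by the number of copies.

**Range of Theorem 4.1:** The next table compares the attainable range with the ceiling. The first two rates are those tabulated in [1].

| $p$ | $\bar\beta(p)$ | $\bar\kappa(p)$ | Ceiling (4) |
|---|---|---|---|
| 0.001 | 0.989 | 184 | 1499 |
| 0.01 | 0.876 | 15.1 | 149 |
| 0.03 | 0.402 | 2.35 | 49 |

## 6 Conclusion

We showed that the privacy of a noisy quantum algorithm can depend on the noise rate in an essentially arbitrary way, even with unital noise, no trusted ancillas and one measured qubit. A lower bound on the hardware noise therefore does not let one transfer a verified guarantee. One must cover the whole range of rates or use structure such as that in Theorem 3.3(1).

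Our circuits are designed for the purpose, and the large ones use long-range gates. Whether trained or random circuits show sizable non-monotonicity remains open. So does the largest rate at which one measured qubit allows arbitrary curves below a positive cap. Our results place it between $0.03$ and $3/8$.

# Appendix

Theorem 4.2 is proved before Theorem 4.1, which uses the same tools.

## A The Proof of Theorem 3.3

*Proof.* For part 1, write $\mathcal D_{p_1}$ as $\mathcal D_{p_0}$ followed by another depolarizing channel. The extra noise consists of independent random Pauli gates. Conjugation by a Pauli string commutes with depolarizing noise, and passes through a Clifford layer as conjugation by another Pauli string.

Move the extra gates that precede the non-Clifford layer to the input. Move the others to the measurement, where they flip outcome bits. Then $\mathcal A_{p_1}$ is $\mathcal A_{p_0}$ preceded by a channel and followed by classical post-processing. The former does not increase trace distance, and the latter preserves privacy.

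For part 2, run $m=\lceil s/\beta(p_1)^2\rceil$ copies of the notch with $s$ doubling layers, and let $s\to\infty$. By (3), $m$ grows at most exponentially in $s$, while $\beta(p_0)$ decays doubly exponentially. Hence
$$\varepsilon^*(p_0)\le m\ln\frac{1+\beta(p_0)}{1-\beta(p_0)}\longrightarrow0.$$

At rate $p_1$, let $S$ be the event that more than half of the outcomes are 0. Feed every copy the top eigenvector of $W$, or feed every copy the bottom one. Hoeffding's inequality gives $\lambda_{\max}(M_S)\ge1-e^{-s/2}$ and $\lambda_{\min}(M_S)\le e^{-s/2}$. For fixed $\varepsilon$, the lower bound on $\delta$ in Theorem 2.1 tends to $\eta$. ∎

## B The Proof of Theorem 3.4

*Proof.* If the rates are equal, $\mathcal N_t$ commutes with all unitary channels. Extra noise can then be moved to the input, as in Appendix A.

Otherwise, there are anticommuting strings $P,Q$ with $r_P<r_Q$. Indeed, any two distinct non-identity strings anticommute with a common third string. So equality on all anticommuting pairs would force all rates to be equal.

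Put $z=e^{-(r_Q-r_P)t}$. Fix $t_0>0$, and let $v$ be the value of $z$ at $t_0$. Build Example 3.2 with these $P,Q,v$ and $s$ idle layers, and measure $P$. The same calculation gives
$$\beta(t)=\frac{e^{-r_Pt(s+2)}}{\sqrt{2(1+v^2)}}\sqrt{(v-z)^2+(1+zv)^2z^{2s}}.$$
Choose $t_1>t_0$ with $r_Pt_1<r_Qt_0$. As $s\to\infty$, we have $\beta(t_0)=\Theta(e^{-r_Qt_0s})$ and $\beta(t_1)=\Theta(e^{-r_Pt_1s})$. By (1), $\varepsilon^*(t_1)>\varepsilon^*(t_0)$ for large $s$. ∎

## C The Proof of Theorem 4.2

We combine circuits of equal depth by running them side by side and appending layers that act on their output qubits. Only one qubit is measured at the end. Using a block twice always means using two disjoint copies.

**Lemma C.1 (Exact Noisy Majority).** *Three blocks of depth $T$ with biases $x,y,z$ can be combined into a block of depth $T+6$ with bias*
$$\frac{u^8}{2}\big(x+y+u^2z(1-xy)\big).$$

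*Proof.* Call the output qubits $1,2,3$. Append the following layers and measure qubit 1.

1. CNOT from qubit 1 to qubit 3.
2. CNOT from qubit 1 to qubit 2, followed by $YH$ on qubit 1 controlled by qubit 2. Together these form one two-qubit gate.
3. $Z$ on qubit 1 controlled by qubit 3.
4. $Y$ on qubit 1 controlled by qubit 2.
5. An idle layer.
6. $H$ on qubit 1 controlled by qubit 2.

After the CNOT in layer 2, qubits 2 and 3 serve only as controls and are then discarded. We may therefore treat them as classical bits, which each noise layer flips with probability $(1-u)/2$. The five remaining noise channels on qubit 1 commute with one-qubit unitaries and contribute a factor $u^5$.

Let $b_2,b_4,b_6$ be the values of qubit 2 used in layers 2, 4 and 6. Let $c$ be the value of qubit 3 used in layer 3. The unitary applied to qubit 1 is
$$V=H^{b_6}Y^{b_4}Z^c(YH)^{b_2}.$$
Conjugation by $H$ or $Z$ preserves the span of $X$ and $Z$, and conjugation by $Y$ negates it. Therefore
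$$V^\dagger ZV=(-1)^{b_2+b_4}V_0^\dagger ZV_0,\qquad V_0=H^{b_6}Z^cH^{b_2}.$$

The bits $b_2\oplus b_4$ and $b_4\oplus b_6$ are independent of each other and of $(b_2,c)$. Each equals 1 with probability $q=(1-u^2)/2$. The two cases with $b_2\ne b_6$ have equal probabilities and opposite signs, so they cancel. The cases with $b_2=b_6$ have total signed weight $(1-q)^2-q^2=u^2$, and in them $V_0^\dagger ZV_0=(-1)^{b_2c}Z$.

One noise layer acts on qubit 3 between layers 2 and 3. So the observable just after the CNOT in layer 2 is
$$\frac{u^7}{2}Z_1(I+Z_2+uZ_3-uZ_2Z_3).$$
Propagating it through that CNOT, the noise after layer 1, and layer 1 gives
$$\frac{u^8}{2}(Z_1+Z_2+u^2Z_3-u^2Z_1Z_2Z_3).$$

The three blocks replace each $Z_i$ by their observable $W_i$. These observables act on disjoint qubits. Hence the eigenvalues of the result are the values of the stated polynomial at triples of eigenvalues of the $W_i$. The polynomial is odd, and nondecreasing in each variable on $[-1,1]^3$. Its extreme values are thus attained at $\pm(x,y,z)$. ∎

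*Amplifying* a block means applying Lemma C.1 to three copies of it. This maps the bias $x$ to
$$h_u(x)=\frac{u^8}{2}x(2+u^2-u^2x^2)=x\Big(1+\frac{u^{10}}2(\bar\beta^2-x^2)\Big).$$
We write $h_u^L$ for the $L$-th iterate.

**Lemma C.2.** *Let $u,u'\in[0.96,1)$ and $x,x'\in(0,1]$.*

1. *The map $h_u$ is increasing on $[0,1]$, and $h_u(x)\le\min\{1,3x/2\}$.*
2. *For each $\xi\in(0,1)$ there is $C_\xi$ such that $|h_u^L(x)/\bar\beta-1|\le\xi$ whenever $L\ge C_\xi(1+\ln(1/x))$.*
3. *$|\ln h_u(x)-\ln h_{u'}(x')|\le|\ln x-\ln x'|+10|\ln u-\ln u'|$.*

*Proof.* Differentiation gives
$$0\le\frac{\partial\ln h}{\partial\ln x}\le1,\qquad 8\le\frac{\partial\ln h}{\partial\ln u}\le10.$$
Together with $h_u(1)=u^8$ and the first formula for $h_u$, this proves parts 1 and 3.

By monotonicity and the second formula, every orbit moves toward the fixed point $\bar\beta$ without crossing it. Also $u^{10}\bar\beta^2/2\ge1/20$. So each step multiplies $x$ by at least $1+\xi/20$ while $x\le(1-\xi)\bar\beta$, and by at most $1-\xi/20$ while $x\ge(1+\xi)\bar\beta$. Since $\bar\beta\ge0.4$, part 2 follows. ∎

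**Lemma C.3 (Amplified Notch).** *Let $0<a\le p_0\le0.03$ and $\Delta,\xi\in(0,1)$. There is a block with bias less than $\xi$ at $p_0$, and at least $0.99\bar\beta(p)$ at every $p\in(0,0.03]$ with $|p-p_0|\ge\Delta$.*

*Its depth depends only on $a,\Delta,\xi$. It has $n=\operatorname{poly}(1/a,1/\Delta,\log(2/\xi))$ qubits and depth $O(\log n)$.*

*Proof.* Take the notch at $p_0$ with $s\ge1$ doubling layers. By (3), its bias is at least $0.96^{s+2}\Delta/2$ at the specified rates $p$. By Lemma C.2(2), amplifying
$$L=\lceil C(s+\ln(1/\Delta))\rceil$$
times raises this to at least $0.99\bar\beta$, where $C$ is an absolute constant.

At $p_0$ the resulting bias is at most $(3/2)^Le^{-a2^s}$. Take the least $s$ for which this is below $\xi$. Then $2^s$ is bounded by a polynomial in $1/a$, $1/\Delta$ and $\log(2/\xi)$. The block has $3^L(2^s+1)$ qubits and depth $s+2+6L$. ∎

*Proof of Theorem 4.2.* Apply Lemma C.3 with $a=p_0$, $\Delta=|p_1-p_0|$ and $\xi=\zeta/3$. Then $\varepsilon^*(p_0)\le2\xi/(1-\xi)\le\zeta$, and $\beta(p_1)\ge0.99\bar\beta(0.01)>0.86$. ∎

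## D The Proof of Theorem 4.1

We first build approximate indicator functions of the noise rate. We then take a weighted sum of them and amplify it.

**Lemma D.1 (Arithmetic).** *From blocks of depth $T$ with biases $x,y$, and any $t\in[0,1]$, one can build blocks as follows.*

| Operation | Depth | Bias |
|---|---|---|
| Wait | $T+1$ | $ux$ |
| Multiply | $T+1$ | $uxy$ |
| Add | $T+6$ | $\frac{u^8}{2}(x+y)$, up to an error of at most $u^T$ |
| Scale | $T+2$ | $tu^3x^2$, up to an error of at most $u^T$ |

*Proof.* Wait appends an idle layer.

Multiply appends a CNOT between the two outputs and measures its target. The observable is $uW\otimes W'$. The result is a block even if only one of the two circuits is a block.

Add is Lemma C.1 with the third block a single idle qubit, whose bias is $u^T$.

For Scale, let $o$ be the output and let $r$ be a new qubit that has been idle for $T$ layers. Append the gate $e^{i\theta Y_oZ_r/2}$ with $\cos\theta=t$. The observable becomes
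$$u\big(tW\otimes I+\sin\theta\,u^T\,\mathcal E_p^\dagger(X_o)\otimes Z_r\big).$$
Its norm is within $u^T$ of $utx$. Multiply this circuit by a copy of the original block that has waited for one layer. ∎

**Lemma D.2 (Indicators).** *Let $A,B\subset[a,b]\subset(0,0.03]$ be disjoint nonempty compact sets, and let $\xi\in(0,1)$. For every sufficiently large $T$ there is a block of depth $T$ whose bias is*

- *at most $\xi$ on $A$,*
- *at least $(1-\xi)\bar\beta$ on $B$, and*
- *at most $(1+\xi)\bar\beta$ on $[a,b]$.*

*Proof.* By Lemma C.2, fix $L_0$ such that $h_u^{L_0}(1/100)\ge1/3$ for all $u\in[0.96,1)$. Put $\tau=\frac12(2/3)^{L_0}$.

Define an operation And on two blocks of equal depth: multiply them, multiply the result by a copy of itself, and amplify $L_0$ times. This adds $6L_0+2$ layers and gives the bias $h_u^{L_0}(u^3x^2y^2)$. It has two properties:

- If $x,y\ge1/3$, the new bias is at least $1/3$, because $u^3/81\ge1/100$.
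- If $\min\{x,y\}\le\tau$, the new bias is at most $(3/2)^{L_0}\min\{x,y\}^2\le\frac12\min\{x,y\}$.

For each $q\in A$, Lemma C.3 with $\Delta=\operatorname{dist}(A,B)$ gives a block with bias at least $1/3$ on $B$ and less than $\tau$ at $q$. By continuity, the latter bound holds in a neighborhood of $q$. All these blocks have the same depth.

Choose finitely many of them whose neighborhoods cover $A$. Repeat some so that their number is a power of two, and combine them in a complete binary tree of And operations. The resulting bias is at most $\tau$ on $A$ and at least $1/3$ on $B$.

Now apply And to two copies of the current block, $k$ times in succession. The bias becomes at most $2^{-k}$ on $A$ and stays at least $1/3$ on $B$. Then wait for $r$ layers, where $0\le r<6L_0+2$, and amplify $L_1$ times.

By Lemma C.2(1) and (2), a value of $L_1$ depending only on $\xi$ ensures the second and third claims. On $A$ the bias is at most $(3/2)^{L_1}2^{-k}$, which is below $\xi$ for large $k$. Varying $k$ and $r$ gives every sufficiently large depth. ∎

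*Proof of Theorem 4.1.* By (1), and since $\bar\beta$ is bounded away from 1 on $[a,b]$, it suffices to approximate every continuous $F$ with $0\le F\le\bar\beta$ uniformly by biases of blocks. After an arbitrarily small perturbation, we may assume that $0<F<\bar\beta$ on $[a,b]$. Implied constants below may depend on $F$.

**Step 1: Overlapping windows.** Let $\ell$ be large and put $\Delta=(b-a)/(2^\ell-\ell+1)$. For $1\le j\le2^\ell$, define
$$I_j=[a+(j-\ell)\Delta,\ a+j\Delta]\cap[a,b].$$
Choose $p_j\in I_j$ and put $u_j=1-4p_j/3$. Every $p\in[a,b]$ lies in at least $\ell$ windows. The set
$$J(p)=\{j:\operatorname{dist}(p,I_j)<\Delta\}$$
has at most $\ell+2$ elements.

**Step 2: Weights.** Put
$$G(p)=\ell\,u^3(u^8/2)^\ell\,\bar\beta(p)^2 .$$
For large $\ell$ we have $G\le1/2$ and $\ln(1/G)=O(\ell)$. By Lemma C.2(2), there is $L=O(\ell)$ with $h_u^L(G(p))\ge F(p)$ on $[a,b]$. The intermediate value theorem gives $t_j\in(0,1]$ such that
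$$h_{u_j}^L\big(t_jG(p_j)\big)=F(p_j).\tag{5}$$

**Step 3: The circuit.** For each $j$, apply Lemma D.2 with $B=I_j$ and $A=\{p\in[a,b]:\operatorname{dist}(p,I_j)\ge\Delta\}$. Use a common accuracy $\xi$ and a common depth $T$, and call the biases $\chi_j$.

Scale the $j$-th block by $t_j$. Add the results in a complete binary tree of height $\ell$. By Lemma D.1, the resulting bias $x(p)$ satisfies
$$\Big|x(p)-u^3(u^8/2)^\ell\sum_jt_j\chi_j(p)^2\Big|\le(\ell+1)u^T.$$
The positive quantities $t_j$ and $\min G$ do not depend on $\xi$ or $T$, and $u\le1-4a/3<1$. So we can take $\xi$ small and then $T$ large to obtain, for all $p\in[a,b]$,
$$\Big(1-\frac1\ell\Big)G(p)\min_{j\in J(p)}t_j\ \le\ x(p)\ \le\ \Big(1+\frac3\ell\Big)G(p)\max_{j\in J(p)}t_j.\tag{6}$$
Finally, amplify $L$ times. The final bias is $h_u^L(x(p))$.

**Step 4: The error.** For $j\in J(p)$ we have $|p-p_j|=O(\ell2^{-\ell})$. Hence
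$$|\ln u-\ln u_j|=O(\ell2^{-\ell}),\qquad |\ln G(p)-\ln G(p_j)|=O(\ell^22^{-\ell}).$$
Apply the increasing map $h_u^L$ to (6). By (5) and $L$ applications of Lemma C.2(3), each of the two outer expressions becomes
$$F(p_j)\exp\big(O(1/\ell+\ell^22^{-\ell})\big)$$
for some $j\in J(p)$. Since $F$ is uniformly continuous, both tend to $F(p)$ uniformly as $\ell\to\infty$. ∎

## E The Proof of Theorem 4.3

Majority gates do not amplify under strong noise. Instead, we encode the target function in a very small signal and then use parallel copies.

For a circuit with one measured qubit $o$, let $g(u)=2^{-n}\operatorname{tr}(Z_oW)$ be the coefficient of $Z_o$ in the Pauli expansion of $W$. Let $\mathcal P_T$ be the set of polynomials obtained in this way at depth $T$. Write $\|g\|_1$ for the sum of the absolute values of the coefficients of $g$.

**Lemma E.1.** *Let $g,g'\in\mathcal P_T$ and $t\in[0,1]$. Then:*

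1. *$ug\in\mathcal P_{T+1}$, and $-g\in\mathcal P_T$ if $T\ge1$;*
2. *$u^3gg'\in\mathcal P_{T+2}$;*
3. *$\frac12u^3(tg+(1-t)g')\in\mathcal P_{T+3}$.*

*Part 2 uses only the qubits of the two circuits, and part 3 uses one more.*

*Proof.* For part 1, append an idle layer, or absorb $X_o$ into the last layer.

For the other parts, run the two circuits side by side. Call their outputs 1 and 2 and their observables $W$ and $W'$. The new circuit measures qubit 1.

For part 2, place a CNOT from qubit 2 to qubit 1 both before and after them. Going backwards, $Z_1$ becomes $uZ_1Z_2$ and then $uW\otimes W'$. The initial CNOT maps exactly one string to $Z_1$, namely $Z_1Z_2$. Its coefficient is $ugg'$, and the noise after that CNOT multiplies it by $u^2$.

For part 3, let $V_t$ rotate the span of $|01\rangle,|10\rangle$ by the angle $\arccos\sqrt t$ and fix $|00\rangle,|11\rangle$. Conjugating $Z_1$ by $V_t$ or its inverse gives
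$$tZ_1+(1-t)Z_2\pm\sqrt{t(1-t)}\,(X_1X_2+Y_1Y_2).$$
Place $V_{1/2}$ before the two circuits. After them, place a CNOT from qubit 1 to a new qubit $r$, and then $V_t$.

Going backwards, the CNOT attaches $X_r$ to both $X_1X_2$ and $Y_1Y_2$. No earlier gate touches $r$, so these terms contribute nothing to the coefficient of $Z_1$. The other terms become
$$u^2\big(tW\otimes I+(1-t)I\otimes W'\big).$$
It remains to apply one noise layer and take the normalized trace against $V_{1/2}Z_1V_{1/2}^\dagger$. Only its part $(Z_1+Z_2)/2$ contributes, which gives the claim. ∎

**Lemma E.2.** *Let $s\ge4$, and let $g\ne0$ be a real polynomial whose exponents lie in $[2s+3,2^s]$. Then $2^{-s}u^{3s}g/\|g\|_1\in\mathcal P_{5s}$, using at most $2\cdot4^s$ qubits.*

*Proof.* Let $E_s$ be the set of $j$ such that $u^j$ is realized at depth $2s$ on at most $2^s$ qubits. We have $0\in E_0$. By Lemma E.1, if $j,j'\in E_s$, then $j+2$ and $j+j'+3$ lie in $E_{s+1}$. Thus
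$$E_1\supseteq\{2,3\},\qquad E_2\supseteq\{4,5,7,8,9\},\qquad E_3\supseteq\{9,\dots,21\}.$$

By induction, for $s\ge3$ the set $E_s$ contains all integers in $[2s+3,\,3\cdot2^s-3]$. Indeed, the two rules give the integers in $[2s+5,\,3\cdot2^s-1]$ and in $[4s+9,\,3\cdot2^{s+1}-3]$, and $4s+9\le3\cdot2^s$.

The polynomial $g/\|g\|_1$ is a convex combination of at most $2^s$ signed monomials with such exponents. Combine them by Lemma E.1(3) in a complete binary tree of height $s$, padding with leaves of weight zero. This uses at most $4^s+2^s$ qubits. ∎

The next lemma suppresses all other Pauli strings. This lets us pass from one coefficient to the worst case over inputs.

**Lemma E.3.** *Let $s\ge 6$, and let $g\ne0$ be a real polynomial whose exponents lie in $[8s+5,2^s]$. There is a circuit with one measured qubit such that*
$$\Big\|W-\frac{2^{-s}g(u)}{\|g\|_1}Z_o\Big\|\le2^{2\cdot4^s}u^{8^s-1}.$$

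*Proof.* Apply Lemma E.2 to $g/u^{6s+2}$, obtaining a circuit on $n_0\le2\cdot4^s$ qubits. Its observable is traceless and has norm at most 1. Its Pauli coefficients therefore have squares summing to at most 1, and absolute values summing to at most $2^{n_0}$.

Prepend $3s+2$ layers, which we list in backward order.

- The first applies a CNOT from each old qubit $q$ to a new qubit $q'$.
- The second applies a CNOT from a new qubit $q''$ to $q$, for each old $q\ne o$.
- The remaining $3s$ layers repeatedly double the support of each $X_{q'}$ and each $Z_{q''}$, using CNOTs with new qubits. The new qubits are targets in the first case and controls in the second.

The string $Z_o$ is fixed by all these gates and is multiplied by $u^{3s+2}$. Every other non-identity string on the old qubits acquires some $X_{q'}$ or some $Z_{q''}$. It is mapped to a single string, multiplied by a factor of absolute value at most
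$$u^{1+2+\dots+2^{3s-1}}=u^{8^s-1}.$$
The triangle inequality completes the proof. ∎

*Proof of Theorem 4.3.* Regard $\varphi=\ln(1+(e^f-1)/\eta)$ as a function of $u$ on a compact interval $K\subset(0,1)$. By Section 2.2, it suffices to make $\ln\kappa^*$ uniformly $\zeta$-close to $\varphi$. Choose a real polynomial $R\ne0$ with $|R-\varphi|\le\zeta/2$ on $K$. Since $\varphi\ge0$, the function $|R|$ is also within $\zeta/2$ of $\varphi$.

For large $s$, put $N=2^{s-1}$ and
$$g_s(u)=R(u)\sum_{i=8s+5}^{N}\binom Niu^i(1-u)^{N-i}.$$
The sum is the probability that a binomial variable with parameters $N,u$ is at least $8s+5$. It tends to 1 uniformly on $K$, so $g_s\to R$ uniformly on $K$. For large $s$ the exponents of $g_s$ lie in $[8s+5,2^s]$, and
$$\tfrac12\max_K|R|\le\|g_s\|_1\le3^N\|R\|_1.$$

Put $c_s=2^{-s}/\|g_s\|_1$. Then $c_s\to0$ and $\ln(1/c_s)=O(2^s)$. The error in Lemma E.3 is $e^{-\Omega(8^s)}=o(c_s)$, uniformly on $K$. The largest and smallest eigenvalues of $W$ are therefore $\pm c_s(|R(u)|+o(1))$. Hence this circuit has
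$$\ln\kappa^*=2c_s\big(|R(u)|+o(1)\big).$$
Run $\lfloor1/(2c_s)\rfloor$ copies side by side. By additivity, the combined circuit has $\ln\kappa^*=|R(u)|+o(1)$, uniformly on $K$. Taking $s$ large proves the theorem. ∎

## F The Proof of Theorem 4.4

*Proof.* Put $u'=1-4p'/3$, so that $u'<u<1/2$. The channel $\mathcal D_p$ keeps a qubit with probability $u$ and otherwise replaces it by $I/2$. Give each noise location an independent uniform label in $[0,1]$. At rate $p$, keep the qubit if the label is at most $u$. At rate $p'$, keep it if the label is at most $u'$.

Explore the circuit backwards at rate $p$. First examine the last noise location of each measured qubit. Whenever an examined location keeps its qubit, examine the at most two locations in the previous noise layer that feed its gate. A replacement removes its qubit from the support of a backward-propagated observable. So, given the labels, the output distribution depends only on what happens at the examined locations.

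Whether a location is examined depends only on labels in later layers. The expected number of examined locations is thus at most
$$m\sum_{t\ge0}(2u)^t=\frac m{1-2u}.$$
The two rates give the same conditional output distribution unless some examined label lies in $(u',u]$. This event has probability at most
$$\frac{m(u-u')}{1-2u}=\frac{4m(p'-p)}{8p-3}.\qquad∎$$
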